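\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}

\begin{document}

\begin{center}
{\Large\textbf{Non-Markovian Couplings Double the Variance Rate of Multilevel Markovian Stochastic Approximation with Barker or Lazy Metropolis Kernels}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multilevel Markovian stochastic approximation estimates the root of a discretized mean field from coupled runs at consecutive precisions $\Delta_l$. If the samplers have an accept--reject step and consecutive models differ by $\mathcal{O}(\Delta_l^{\beta})$, the usual couplings give a variance of order $\Delta_l^{\beta}$, whereas ordinary multilevel Monte Carlo has $\Delta_l^{2\beta}$. We remove this loss by giving up the Markov property of the coupling. We treat samplers with a fixed proposal and Lipschitz acceptance log-odds, which includes Barker's rule and lazy Metropolis--Hastings but not the plain Metropolis rule. We also assume drift, meeting, moment, smoothness and strong stability conditions, and step sizes $c/n$. For any fixed $\upsilon\in(0,1/2)$ and any parameter dimension, we construct a coupling whose increment has mean square error $\mathcal{O}(\Delta_l^{2\beta}n^{-1}+n^{-2+2\upsilon})$, uniformly in the level $l$ and the number of iterations $n$. Each run keeps its exact law, and an iteration needs a bounded number of model evaluations. In the worst case, Markovian couplings cannot improve on $\Delta_l^{\beta}n^{-1}$. With bias rate $\alpha\geq\beta$ and cost rate $\kappa$, the optimal worst-case complexity exponent of the multilevel estimator, over all couplings, is $\max\{2,\,2+(\kappa-2\beta)/\alpha,\,1+\kappa/\alpha\}$.
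\end{abstract}

\section{Introduction}

We wish to compute a zero $\theta^\star\in\Theta\subset\R^d$ of
$$
h(\theta)=\int_{\X}H(\theta,x)\pi_\theta(dx),
$$
where $\pi_\theta$ is accessible only by Markov chain Monte Carlo (MCMC). The main example is maximum marginal likelihood in a Bayesian inverse problem, and the usual tool is Markovian stochastic approximation (MSA) \cite{bmp,fort}. When the model contains a differential equation, one works with approximations $(H_l,\pi_{\theta,l})$ of precision $\Delta_l=2^{-l}$, whose roots are $\theta_l^\star$. Three exponents describe the hierarchy. Consecutive models differ by $\mathcal{O}(\Delta_l^\beta)$, the bias $|\theta^\star_l-\theta^\star|$ is $\mathcal{O}(\Delta_l^\alpha)$, and one evaluation of the model costs $\Delta_l^{-\kappa}$.

The methods of \cite{ajr,cjmt} estimate $\theta_l^\star-\theta_{l-1}^\star$ by the difference of two coupled MSA runs; see \cite{dmg,frikha} for independent noise. Their efficiency depends on the variance of this difference. For $d=1$, Jasra and Zhumekenov \cite{jz} bound its asymptotic variance by a multiple of
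$$
\Delta_l^\beta+|\theta_l^\star-\theta_{l-1}^\star|^\zeta+\check\pi(\mathcal{D}^2)^{1/2},
$$
where $\zeta\leq1$ is a H\"older exponent and the last term is the stationary distance between the coupled chains. They then argue, partly heuristically, that a mean square error (MSE) of $\epsilon^2$ costs $\mathcal{O}(\epsilon^{-2})$ when $\kappa<\min\{\alpha\zeta,\beta\}$.

Ordinary multilevel Monte Carlo would have variance $\Delta_l^{2\beta}$ \cite{giles}. The loss comes from the accept--reject step: with probability of order $\Delta_l^\beta$ the two chains take different decisions, and they then differ by an amount of order one. The same loss is familiar in multilevel MCMC \cite{dkst,mnt}. It is avoided by contractive rejection-free samplers \cite{jlx}, and by estimators that replace one chain with importance weights \cite{beskos,hss}. Recent coupling designs use synchronized proposals or learned transport maps \cite{synce,transport}. We ask how small the variance can be made by \emph{any} coupling of the two given runs, and whether the best order can be reached by an algorithm.

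We answer both questions for the class of models in Section \ref{sec:ass}.
\begin{itemize}
\item Theorem \ref{theo:main} gives a coupling whose increment has MSE $\mathcal{O}(\Delta_l^{2\beta}n^{-1}+n^{-2+2\upsilon})$ for all $l$ and $n$, with $\upsilon>0$ arbitrarily small. It applies on Polish state spaces, including finite ones. It does not use the roots, the solution of a Poisson equation or regeneration times.
\item Theorem \ref{theo:lower} shows that, in the worst case, no coupling can improve the first term or reduce the second below $n^{-2}$. It also shows that Markovian couplings cannot improve on $\Delta_l^\beta n^{-1}$.
\item Corollary \ref{cor:cost} identifies the optimal worst-case complexity exponent over all couplings. The cost is $\mathcal{O}(\epsilon^{-2})$ whenever $\kappa<\min\{\alpha,2\beta\}$.
\end{itemize}

The class has the following restrictions. The proposal does not depend on $(\theta,l)$. The acceptance log-odds are Lipschitz in the parameter and the level. This holds for Barker's rule, and for Metropolis--Hastings with any positive amount of laziness, but in general not for the plain Metropolis rule. We assume drift and meeting conditions, moments of all orders, and a smooth, strongly stable mean field on a compact convex set. The step sizes are $c/n$. These assumptions neither contain nor are contained in those of \cite{jz}. Cost is measured in model evaluations, and we make no claim about the size of the constants.

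The coupling stores accumulated discrepancies in an auxiliary vector and repays them later. The vector stays independent of the past output, which is why each run keeps its law. This mechanism is that of Burke's theorem for queues \cite{burke}. Related auxiliary variables appear in Creutz's demon algorithm \cite{creutz}, in \cite{murray}, and in online discrepancy minimization \cite{lss}. We also use meeting couplings of proposals, as in \cite{joa}. For chains with a fixed parameter, strong invariance principles such as \cite{mr} suggest that good non-Markovian couplings exist, but their constructions use the unknown laws of partial sums. The new ingredients here are an exact rule for changing the bias of a coin through the auxiliary vector (Lemma \ref{lem:coin}), and a reduction of the adaptive chain to a sequence of such coins.

Section \ref{sec:setting} describes the algorithm and the coupling. Notation and assumptions are collected in Section \ref{sec:math}. Section \ref{sec:main} states and proves the main results and draws their consequences for complexity. The supporting lemmata are proved in Appendix \ref{app:tech}.

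\section{Setting}\label{sec:setting}

\subsection{Approach}

Let $\X$ be a Polish space and let $Q$ be a proposal kernel on it. Let $\Theta\subset\R^d$ be compact and convex, with Euclidean projection $\Pi$. For $(\theta,l)\in\Theta\times\mathbb{N}_0$, the kernel $K_{\theta,l}$ proposes $y\sim Q(x,\cdot)$ and accepts it with probability $a_{\theta,l}(x,y)$. It has invariant law $\pi_{\theta,l}$, and $h_l(\theta)=\int H_l(\theta,x)\pi_{\theta,l}(dx)$.

Fix $(\theta_0,x_0)\in\Theta\times\X$ and set $\gamma_n=c/n$. The \emph{level-$l$ run} starts from $(\theta_0,x_0)$ and performs the following for $n\geq1$.
\begin{enumerate}
\item Draw $X_{n,l}$ from $K_{\theta_{n-1,l},l}(X_{n-1,l},\cdot)$.
\item Set $\theta_{n,l}=\Pi\big(\theta_{n-1,l}+\gamma_nH_l(\theta_{n-1,l},X_{n,l})\big)$.
\end{enumerate}
Ordinary MCMC is a special case. If $K_{\theta,l}$ does not depend on $\theta$, $c=1$ and $H_l(\theta,x)=\varphi_l(x)-\theta$ with $\varphi_l$ taking values in $\Theta$, then $\theta_{n,l}$ is the ergodic average of $\varphi_l$.

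\subsection{Approximation}

A \emph{coupling} is any joint construction of $(\theta_{n,l},X_{n,l})_{n\geq0}$ and $(\overline\theta_{n,l-1},\overline X_{n,l-1})_{n\geq0}$ in which these sequences have the laws of the level-$l$ and level-$(l-1)$ runs. We call it \emph{Markovian} if, given the past of both sequences, the next states have laws $K_{\theta_{n-1,l},l}(X_{n-1,l},\cdot)$ and $K_{\overline\theta_{n-1,l-1},l-1}(\overline X_{n-1,l-1},\cdot)$. Every coupled kernel of the kind used in \cite{ajr,cjmt,jz} has this property.

For deterministic $L,n_0,\dots,n_L$, the multilevel estimator is
\begin{equation}\label{eq:ml}
\widehat\theta=\theta_{n_0,0}+\sum_{l=1}^L\{\theta_{n_l,l}-\overline\theta_{n_l,l-1}\},
\end{equation}
where the $L+1$ terms are independent. Its cost is $\sum_{l=0}^Ln_l\Delta_l^{-\kappa}$.

\subsection{A Coupling with Memory}\label{sec:coupling}

We first describe an operation on a single random sign. Let $\nu$ be the probability density on $\R^d$ given by
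$$
\nu(z)\propto\prod_{i=1}^d\left\{\frac{\sin^4z_i}{z_i^4}+\frac{\cos^4z_i}{(z_i^2-\pi^2/4)^2}\right\}.
$$
Fix a smooth even function $\psi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set $v_0=1/(4\sqrt d)$, and let $\eta\in(0,1/4]$ be the constant of Lemma \ref{lem:coin}.

The \emph{exchange step} has parameters $s\in[-1,1]$ and $v\in\R^d$ with $|v|\leq v_0$. It maps $(D,I)\in\R^d\times\{-1,1\}$ to a random pair $(D',J)$ as follows.
\begin{enumerate}
\item If $s=0$, return $(D,I)$. If $|s|>\eta^2/2$, return $D'=D$ and an independent sign $J$ of mean $s$.
\item Otherwise set $\varsigma=2s/\eta$ and
\begin{equation}\label{eq:g}
g(t)=-\cot(t)\tan(\varsigma t/2)+\mathrm{i}\{\eta\cot(t)-s\cot(\varsigma t/2)\}.
\end{equation}
Define $\mathsf{k}$ by $\int\mathsf{k}(r)e^{\mathrm{i}rt}dr=\psi(t)g(t)$, and let $w(z)=\int\mathsf{k}(r)\nu(z-rv)dr$.
\item Draw a sign $B$ with mean $\{\eta+Iw(D)/\nu(D)\}/(1-sI)$, and set $S=D+vI+\varsigma vB$.
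\item Draw $J=b\in\{-1,1\}$ with probability proportional to $(1+sb)\nu(S-vb)$. Return $D'=S-vJ$ and $J$.
\end{enumerate}

Let $\check Q((x,x'),d(y,y'))$ be a coupling of $Q(x,dy)$ and $Q(x',dy')$ under which $y'$ can be sampled given $y$. Fix $\upsilon\in(0,1/2)$.

The two runs take their first step independently. For $m=1,2,4,\dots$ they are then extended from time $m$ to time $2m$. Set
$$
\vartheta=\theta_{m,l},\qquad f=H_l(\vartheta,\cdot),\qquad\sigma=m^\upsilon.
$$
Simulate a \emph{guide} $Y_m=X_{m,l},Y_{m+1},\dots,Y_{2m}$ with the fixed kernel $K_{\vartheta,l}$, and store its proposals and its accept--reject decisions. Each run then applies the procedure below, using the same guide and its own independent randomness. We write $j\in\{l,l-1\}$ for the level of the run and $(\theta_k,X_k)$ for its iterates. Start with $t=m$ and $D\sim\nu$.
\begin{enumerate}
\item Simulate a \emph{trial} continuation of the level-$j$ run from $(\theta_t,X_t)$. Draw each proposal under $\check Q$, conditionally on the guide's proposal, and use a fresh uniform variable for each decision. Stop at the first $t'>t$ at which the trial state equals $Y_{t'}$, or at $t'=2m$. We call $(t,t']$ a \emph{loop}, and a list of proposals and decisions on it a \emph{record}.
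\item If $t=m$, adopt the trial's record and go to step 5.
\item Otherwise $X_t=Y_t$. Draw a fair sign $I$, and label the guide's record $\omega_I$ and the trial's record $\omega_{-I}$. For a record $\omega$, let $p(\omega)$ be the product of the probabilities of its decisions under $a_{\vartheta,l}$. Let $q(\omega)$ be the same product for the level-$j$ run, with the parameter updated from $\theta_t$ along $\omega$. Let $F(\omega)$ be the sum of $f$ over the states of $\omega$ at times $t+1,\dots,t'$. Set
$$
s=\frac{p(\omega_{-1})q(\omega_{1})-p(\omega_{1})q(\omega_{-1})}{p(\omega_{-1})q(\omega_{1})+p(\omega_{1})q(\omega_{-1})},\qquad
\overline v=\frac{F(\omega_1)-F(\omega_{-1})}{2\sigma},\qquad v=\overline v\,\I_{\{|\overline v|\leq v_0\}}.
$$
\item Apply the exchange step to $(D,I)$. Adopt the record $\omega_J$ and replace $D$ by $D'$.
\item Advance the run along the adopted record and set $t=t'$. If $t<2m$, return to step 1.
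\end{enumerate}

A completed loop offers two routes between the same endpoints. The guide has taken one of them, and the run has to choose between them with slightly different odds. The vector $D$ absorbs the effect of each choice on $\sum_kf(X_k)$ and biases later choices so that the effect is repaid. This feedback cannot be detected from the run alone.

In total, an iteration uses at most seven evaluations of an acceptance probability and seven of $H_l$ or $H_{l-1}$. Each loop also uses at most one value of $w$, which is a fixed function of $(D,s,v)$ and does not involve the model. Time $n$ is reached after fewer than $2n$ iterations.

\section{Mathematical Set-Up}\label{sec:math}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|Z\|_r=\E[|Z|^r]^{1/r}$. For a kernel $K$ and a measure $\pi$ we write $K(\varphi)(x)=\int\varphi(y)K(x,dy)$ and $\pi(\varphi)=\int\varphi\,d\pi$. For $V\geq1$ we set $|\varphi|_V=\sup_x|\varphi(x)|/V(x)$. The distance between indices $(\theta,l)$ and $(\theta',l')$ is
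$$
\delta=|\theta-\theta'|+|\Delta_l^\beta-\Delta_{l'}^\beta|,
$$
where $\beta>0$ is fixed. The noise of a level-$j$ run is
$$
\xi_k=H_j(\theta_{k-1},X_k)-h_j(\theta_{k-1}).
$$
All functions are jointly measurable. The constant $C$ may change from line to line. It may depend on $d$, $\upsilon$, $c$, $\Theta$, $x_0$ and the model, but never on the level or the time.

\subsection{Asymptotic Variance}

For any coupling, set
$$
\mathcal{E}_{n,l}=\{\theta_{n,l}-\overline\theta_{n,l-1}\}-\{\theta_l^\star-\theta_{l-1}^\star\},\qquad
\Sigma_l=\limsup_{n\to\infty}\gamma_n^{-1}\E[|\mathcal{E}_{n,l}|^2].
$$
If $\gamma_n^{-1/2}\mathcal{E}_{n,l}$ obeys a central limit theorem, as in \cite{fort,jz}, then by Fatou's lemma $\Sigma_l$ bounds the trace of the limiting covariance. We neither use nor prove such a theorem.

\subsection{Assumptions}\label{sec:ass}

\textbf{(A1)} The following hold for all $(\theta,l),(\theta',l')\in\Theta\times\mathbb{N}_0$ and all $x,x',y\in\X$.
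\begin{enumerate}
\item\label{a:drift} There are $V:\X\to[1,\infty)$, $\lambda\in(0,1)$ and $b_0\in(0,\infty)$ such that $K_{\theta,l}(V)\leq\lambda V+b_0$ and $Q(V)\leq CV$.
\item\label{a:meet} The coupling $\check Q$ is symmetric, in that $\check Q((x,x'),\mathsf{A}\times\mathsf{A}')=\check Q((x',x),\mathsf{A}'\times\mathsf{A})$. There are $\varepsilon>0$ and $R>2b_0/(1-\lambda)$ such that, whenever $V(x)+V(x')\leq R$,
$$
\int\I_{\{y=y'\}}a_{\theta,l}(x,y)a_{\theta',l'}(x',y')\,\check Q((x,x'),d(y,y'))\geq\varepsilon.
$$
\item\label{a:H} There is $W:\X\to[1,\infty)$, with $|W^r|_V<\infty$ for every $r\geq1$, such that
$$
|H_l(\theta,x)|\leq W(x),\qquad|H_l(\theta,x)-H_{l'}(\theta',x)|\leq\delta W(x).
$$
\item\label{a:acc} We have
$$
a_{\theta,l}(x,y)\leq e^{\delta\{W(x)+W(y)\}}a_{\theta',l'}(x,y),\qquad
1-a_{\theta,l}(x,y)\leq e^{\delta\{W(x)+W(y)\}}\{1-a_{\theta',l'}(x,y)\}.
$$
\item\label{a:smooth} Each $h_l$ is differentiable, and $|\nabla h_l(\theta)-\nabla h_{l'}(\theta')|\leq C\delta$.
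\item\label{a:stab} There are $r_0,\mu>0$ with $c\mu\geq1$ such that each $h_l$ has a zero $\theta_l^\star$, the ball of radius $r_0$ about $\theta_l^\star$ lies in $\Theta$, and
$$
\langle\theta-\theta_l^\star,h_l(\theta)\rangle\leq-\mu|\theta-\theta_l^\star|^2.
$$
\end{enumerate}

\subsection{Discussion of Assumptions}

Conditions \ref{a:drift}--\ref{a:meet} are of the type used in unbiased MCMC \cite{joa}. They make two chains meet from time to time. They do not require the chains to stay close, and no counterpart of $\check\pi(\mathcal{D}^2)$ appears in our bound. Conditions \ref{a:H} and \ref{a:smooth} are Lipschitz versions of conditions in \cite{jz}. A condition such as \ref{a:stab} is common in finite-time analysis; see for instance \cite{llz}.

Consider a posterior $\pi_{\theta,l}(dx)\propto e^{\phi_l(\theta,x)}\pi^0(dx)$, with $H_l=\nabla_\theta\phi_l$ and $Q$ reversible for the prior $\pi^0$. Suppose that $W$ has all moments under $\pi^0$ and that $\phi_l\leq0$. Suppose also that $\phi_l$ and its first two $\theta$-derivatives are bounded by $W$, and change by at most $\delta W$ from one index to another. Set $r=e^{\phi_l(\theta,y)-\phi_l(\theta,x)}$, and use either Barker's rule $a=r/(1+r)$ or the lazy Metropolis rule $a=\lambda_0\min\{1,r\}$ with $\lambda_0\in(0,1)$.

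For both rules, $\log a$ and $\log(1-a)$ are Lipschitz in $\log r$. Hence \ref{a:acc} holds once $W$ is multiplied by a constant. Condition \ref{a:smooth} follows from the identity $\nabla h_l=\pi_{\theta,l}(\nabla^2_\theta\phi_l)+\mathrm{Cov}_{\pi_{\theta,l}}(\nabla_\theta\phi_l)$. Condition \ref{a:stab} holds for large $c$ if the log marginal likelihoods are uniformly strongly concave, with maximizers away from the boundary.

It remains to check \ref{a:drift}--\ref{a:meet}. If the mean acceptance probability is at least $a_0>0$ from every state, then $K_{\theta,l}(V)\leq(1-a_0)V+Q(V)$. This gives the drift condition in each of the following cases, and the meeting condition is then immediate.
\begin{itemize}
\item The proposal is $Q(x,\cdot)=\pi^0$, on any Polish space. Take equal proposals for $\check Q$, and $V=1+\sum_{k\geq1}2^{-k}W^k/\pi^0(W^k)$.
\item The proposal is the preconditioned Crank--Nicolson proposal used in \cite{cjmt}, on a Euclidean space and with fixed tuning. The $\phi_l$ are uniformly bounded and $W$ has polynomial growth. Take the maximal coupling with independent residuals for $\check Q$, and $V(x)=e^{|x|}$.
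\end{itemize}

Assumption (A1) does not require reversibility, and the coupling never evaluates a density of $\pi_{\theta,l}$ other than through the acceptance probabilities.

\section{Main Result}\label{sec:main}

\subsection{Statement}

\begin{theorem}\label{theo:main}
Assume (A1) and fix $\upsilon\in(0,1/2)$. The construction of Section \ref{sec:coupling} is a coupling of the level-$l$ and level-$(l-1)$ runs. There is a $C<\infty$ such that, for all $(l,n)\in\mathbb{N}^2$,
$$
\E[|\mathcal{E}_{n,l}|^2]\leq C\left(\frac{\Delta_l^{2\beta}}{n}+\frac{1}{n^{2-2\upsilon}}\right).
$$
In particular, $\Sigma_l=\mathcal{O}(\Delta_l^{2\beta})$.
\end{theorem}

\begin{proof}
The first claim is part of Lemma \ref{lem:exact}. It allows us to apply single-level estimates to each run.

Set $z_k=\theta_{k,l}-\theta_l^\star$ and $A_l=\nabla h_l(\theta_l^\star)$, and use bars for the level-$(l-1)$ run. Write
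$$
z_k=(\mathrm{Id}+\gamma_kA_l)z_{k-1}+\gamma_k\xi_k+\gamma_kr_k,
$$
where $r_k$ collects the Taylor remainder of $h_l$ and the effect of $\Pi$. By (A1) \ref{a:smooth}, the Taylor remainder is at most $C|z_{k-1}|^2$. The projection contributes at most $W(X_{k,l})$, and contributes nothing unless $|z_{k-1}|+\gamma_kW(X_{k,l})\geq r_0$. Hence
$$
|r_k|\leq C(|z_{k-1}|^2+\gamma_k^2)W(X_{k,l})^3.
$$
The variable $z_{k-1}$ is bounded and $W(X_{k,l})$ has bounded moments of all orders. H\"older's inequality therefore gives $\E[|z_{k-1}|^4W(X_{k,l})^6]\leq C\,\E[|z_{k-1}|^4]^{1-\upsilon}$. By Lemma \ref{lem:mom}, $\|r_k\|_2\leq Ck^{\upsilon-1}$, and likewise for $\overline r_k$.

Set $\Psi_{k,n}=\prod_{i=k+1}^n(\mathrm{Id}+\gamma_iA_l)$. Then $\mathcal{E}_{n,l}=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\Psi_{0,n}\mathcal{E}_{0,l},\\
T_2&=\sum_{k=1}^n\gamma_k\Psi_{k,n}\{(A_l-A_{l-1})\overline z_{k-1}+r_k-\overline r_k\},\\
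T_3&=\sum_{k=1}^n\gamma_k\Psi_{k,n}(\xi_k-\overline\xi_k).
\end{align*}
Differentiating (A1) \ref{a:stab} at the root gives $\langle z,A_lz\rangle\leq-\mu|z|^2$. Thus $|\mathrm{Id}+\gamma_iA_l|^2\leq1-2\mu\gamma_i+C\gamma_i^2$. As $c\mu\geq1$, we obtain $|\Psi_{k,n}|\leq C(k+1)/n$, and so
\begin{equation}\label{eq:weights}
|\gamma_k\Psi_{k,n}|\leq\frac Cn,\qquad|\gamma_{k+1}\Psi_{k+1,n}-\gamma_k\Psi_{k,n}|\leq\frac{C}{kn}.
\end{equation}
In particular $|T_1|\leq C/n$.

For $T_2$, Lemma \ref{lem:pois} and (A1) \ref{a:smooth} give $|A_l-A_{l-1}|\leq C\Delta_l^\beta$. By Lemma \ref{lem:mom} and \eqref{eq:weights},
$$
\|T_2\|_2\leq\frac Cn\sum_{k=1}^n\big(\Delta_l^\beta k^{-1/2}+k^{\upsilon-1}\big)\leq C\big(\Delta_l^\beta n^{-1/2}+n^{\upsilon-1}\big).
$$

For $T_3$, recall that both runs follow the same guide on $(m,2m]$. Applying Lemma \ref{lem:track} to each and subtracting gives
$$
\max_{m<n'\leq2m}\Big\|\sum_{k=m+1}^{n'}(\xi_k-\overline\xi_k)\Big\|_2\leq C\big(\Delta_l^\beta m^{1/2}+m^\upsilon\big).
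$$
By summation by parts and \eqref{eq:weights}, the terms of $T_3$ with $m<k\leq\min\{2m,n\}$ have total $L_2$-norm at most $Cn^{-1}(\Delta_l^\beta m^{1/2}+m^\upsilon)$. The term $k=1$ contributes at most $C/n$. Summing over the powers of two $m<n$ gives $\|T_3\|_2\leq C(\Delta_l^\beta n^{-1/2}+n^{\upsilon-1})$, which completes the proof.
\end{proof}

\begin{theorem}\label{theo:lower}
Let $\alpha\geq\beta>0$. There are a constant $c_0>0$ and a model satisfying (A1), with $d=1$, three states and $\theta_l^\star$ proportional to $\Delta_l^\alpha$, such that the following hold for all $(l,n)\in\mathbb{N}^2$.
\begin{enumerate}
\item Every coupling has $\Var(\mathcal{E}_{n,l})\geq c_0\Delta_l^{2\beta}/n$.
\item If $n\leq c_0\Delta_l^{-\alpha}$, every coupling has $\Var(\mathcal{E}_{n,l})\geq c_0\Delta_l^{\alpha}/n$.
\item Every Markovian coupling has $\Var(\mathcal{E}_{n,l})\geq c_0\Delta_l^{\beta}/n$.
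\end{enumerate}
\end{theorem}

\begin{proof}
Take $\X=\{-1,0,1\}$, $\Theta=[-1,1]$, $H_l(\theta,x)=x-\theta$ and $c=1$. For a small $\epsilon_0\in(0,1/20]$, let
$$
\pi_l(\pm1)=\tfrac13+\epsilon_0(\Delta_l^\beta\pm\Delta_l^\alpha),\qquad\pi_l(0)=\tfrac13-2\epsilon_0\Delta_l^\beta.
$$
Let $Q$ propose each of the two other states with probability $1/2$, and set $a_{\theta,l}(x,y)=2\pi_l(y)\in[0.4,0.9]$. Then (A1) holds with constant $V$ and $W$, independent proposals and $\mu=1$. Moreover $K_{\theta,l}(x,\cdot)=\pi_l$, so $\theta_{n,l}$ is the mean of $n$ independent draws from $\pi_l$. Each draw has mean and variance
$$
\theta_l^\star=2\epsilon_0\Delta_l^\alpha,\qquad\mathsf{s}_l^2=\tfrac23+2\epsilon_0\Delta_l^\beta-4\epsilon_0^2\Delta_l^{2\alpha}.
$$
Set $d_l=\theta_{l-1}^\star-\theta_l^\star=2\epsilon_0(2^\alpha-1)\Delta_l^\alpha$.

For part 1, the triangle inequality gives $\Var(\mathcal{E}_{n,l})\geq(\mathsf{s}_{l-1}-\mathsf{s}_l)^2/n$. If $\epsilon_0$ is small then $\mathsf{s}_{l-1}^2-\mathsf{s}_l^2\geq\epsilon_0(2^\beta-1)\Delta_l^\beta$, and the claim follows because $\mathsf{s}_{l-1}+\mathsf{s}_l\leq2$.

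For part 2, $N=n(\overline\theta_{n,l-1}-\theta_{n,l})$ is an integer with mean $nd_l$. Since $N^2\geq N$, we have $\Var(N)\geq nd_l(1-nd_l)$. This is at least $nd_l/2$ when $nd_l\leq1/2$.

For part 3, under a Markovian coupling the variables $\overline X_{k,l-1}-X_{k,l}-d_l$ are martingale differences. Given the past, the two states differ with probability at least $|\pi_l(0)-\pi_{l-1}(0)|$. Each conditional variance is therefore at least $2\epsilon_0(2^\beta-1)\Delta_l^\beta-d_l^2$. For small $\epsilon_0$ this is at least $\epsilon_0(2^\beta-1)\Delta_l^\beta$.
\end{proof}

Take $\alpha=\beta$ and $n=\lfloor c_0\Delta_l^{-\beta}\rfloor$ in part 2. The lower bound is then of order $n^{-2}$, while $\Delta_l^{2\beta}/n$ is of order $n^{-3}$. So the second term in Theorem \ref{theo:main} is necessary, up to the factor $n^{2\upsilon}$.

\subsection{Implication of Result}

By Lemma \ref{lem:pois}, the roots converge to a limit $\theta^\star$, and $|\theta_l^\star-\theta^\star|\leq C\Delta_l^\alpha$ always holds with $\alpha=\beta$. For $\alpha\geq\beta$ and $\kappa>0$, set
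$$
\chi=\max\Big\{2,\ 2+\frac{\kappa-2\beta}{\alpha},\ 1+\frac\kappa\alpha\Big\},\qquad
\chi_{\mathrm{M}}=\max\Big\{2,\ 2+\frac{\kappa-\beta}{\alpha}\Big\}.
$$

\begin{cor}\label{cor:cost}
Let $\alpha\geq\beta>0$ and $\kappa>0$, and let $\epsilon\to0$.
\begin{enumerate}
\item Assume (A1) and $|\theta_l^\star-\theta^\star|\leq C\Delta_l^\alpha$. For each $\chi'>\chi$, the estimator \eqref{eq:ml}, with the coupling of Section \ref{sec:coupling} and small enough $\upsilon$, achieves MSE $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-\chi'})$. If $\kappa<\min\{\alpha,2\beta\}$, it does so at cost $\mathcal{O}(\epsilon^{-2})$.
\item In the model of Theorem \ref{theo:lower}, any estimator \eqref{eq:ml} with MSE at most $\epsilon^2$ costs at least $\epsilon^{-\chi}/C$, whichever couplings it uses. If the couplings are Markovian, it costs at least $\epsilon^{-\chi_{\mathrm{M}}}/C$.
\end{enumerate}
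\end{cor}

\begin{proof}
For part 1, let $L$ be the least level with $\Delta_L^\alpha\leq\epsilon$, and set $\Lambda=|\log\epsilon|$. Theorem \ref{theo:main}, Lemma \ref{lem:mom} and Minkowski's inequality give
$$
\|\widehat\theta-\theta^\star\|_2\leq C\epsilon+C\sum_{l=0}^L\big(\Delta_l^\beta n_l^{-1/2}+n_l^{\upsilon-1}\big).
$$
Take $n_l=\lceil\epsilon^{-2}\Lambda^2\Delta_l^{2\beta}+(\Lambda/\epsilon)^{1/(1-\upsilon)}\rceil$. Each summand is then at most $2\epsilon/\Lambda$, and $L+1\leq C\Lambda$. The cost is at most
$$
\epsilon^{-2}\Lambda^2\sum_{l=0}^L\Delta_l^{2\beta-\kappa}+C(\Lambda/\epsilon)^{1/(1-\upsilon)}\epsilon^{-\kappa/\alpha},
$$
which is $\mathcal{O}(\epsilon^{-\chi'})$ for small $\upsilon$.

If $\kappa<\min\{\alpha,2\beta\}$, replace the first term of $n_l$ by $\epsilon^{-2}\Delta_l^{\beta+\kappa/2}$. Its contributions to the error and to the cost are $\epsilon\sum_l\Delta_l^{(2\beta-\kappa)/4}\leq C\epsilon$ and $\epsilon^{-2}\sum_l\Delta_l^{\beta-\kappa/2}\leq C\epsilon^{-2}$. The remaining cost is $\mathcal{O}(\epsilon^{-2})$ once $(1-\upsilon)^{-1}+\kappa/\alpha<2$.

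For part 2, the MSE equals $(\theta_L^\star)^2$ plus the sum of the variances of the terms in \eqref{eq:ml}. Hence $n_0\geq\epsilon^{-2}/C$. Also $L\geq l$, where $l$ is the least level with $\theta_l^\star\leq\epsilon$, and $\Delta_l^\alpha$ is of exact order $\epsilon$. Parts 1 and 2 of Theorem \ref{theo:lower} force $n_l\geq\epsilon^{-2}\Delta_l^{2\beta}/C$ and $n_l\geq\epsilon^{-1}/C$. For a Markovian coupling, part 3 forces $n_l\geq\epsilon^{-2}\Delta_l^\beta/C$. Multiplying by $\Delta_l^{-\kappa}$ gives the claims.
\end{proof}

We have $\chi<\chi_{\mathrm{M}}$ exactly when $\beta<\min\{\alpha,\kappa\}$. In this range, non-Markovian couplings are needed to reach the optimal worst-case complexity. When $\alpha\geq2\beta$, $\chi$ is the exponent of ordinary multilevel Monte Carlo with variance rate $2\beta$ \cite{giles}, so the accept--reject step no longer affects the exponent. For example, the usual Euler exponents $(\alpha,\beta,\kappa)=(1,1/2,1)$ give $\chi=2$ and $\chi_{\mathrm{M}}=5/2$.

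When $\alpha=\beta$ the two exponents agree. The threshold $\kappa=\beta$, which \cite{jz} suggests for Lipschitz models, then cannot be moved by any coupling, even though $\Sigma_l$ can be made $\mathcal{O}(\Delta_l^{2\beta})$. Substituting an asymptotic variance into the usual multilevel formulae can therefore give the wrong complexity. The second term in our choice of $n_l$ is the correction that is needed.

All of these statements also apply to multilevel MCMC, as the special case noted in Section \ref{sec:setting}. The lower bounds concern \eqref{eq:ml}, and do not apply to weighted estimators such as those of \cite{beskos,hss}.

\appendix

\section{Technical Results}\label{app:tech}

Lemmata \ref{lem:meet}--\ref{lem:mom} use standard arguments \cite{bmp,hm}. We include their proofs because we need constants that are uniform in the level.

\begin{lem}\label{lem:coin}
There is an $\eta\in(0,1/4]$, depending only on $d$ and $\psi$, for which the exchange step is well defined and has the following properties. Let $I$ be a sign of mean $-s$, independent of $D$, and set $e=D'-D+v(J-I)$.
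\begin{enumerate}
\item If $D\sim\nu$, then $D'\sim\nu$, $J$ has mean $s$, and $D'$ and $J$ are independent.
\item Whatever the law of $D$, we have $\E[e\,|\,D]=2sv$ and $|e|\leq4\eta^{-2}|s||v|$.
\end{enumerate}
Moreover, $\nu$ has a finite second moment.
\end{lem}

\begin{proof}
Each factor of $\nu$ is continuous and positive, and lies between two constant multiples of $(1+|z_i|)^{-4}$. Hence $\nu$ has a finite second moment, and
\begin{equation}\label{eq:peetre}
\nu(z-y)\leq C(1+|y|)^{4d}\nu(z).
\end{equation}
Each factor is also an integrable entire function of exponential type at most four. By the Paley--Wiener theorem, $\widetilde\nu(y)=\int e^{\mathrm{i}\langle y,z\rangle}\nu(z)dz$ vanishes outside $[-4,4]^d$.

Both properties are immediate when $s=0$ or $|s|>\eta^2/2$. Suppose then that $0<|\varsigma|\leq\eta$. Since $s=\eta\varsigma/2$, we can write
$$
g(t)=-\frac\varsigma2\,t\cot(t)\,\frac{\tan(\varsigma t/2)}{\varsigma t/2}+\mathrm{i}\eta\Big\{g_0(t)-\frac\varsigma2g_0(\varsigma t/2)\Big\},\qquad g_0(t)=\cot(t)-\frac1t.
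$$
So $g$ is smooth on $[-2,2]$, and its derivatives of orders $0,\dots,4d+2$ are bounded there by $C\eta$. Its real part is even and its imaginary part is odd. It follows that $\mathsf{k}$ is real and that $|\mathsf{k}(r)|\leq C\eta(1+|r|)^{-4d-2}$. By \eqref{eq:peetre}, $|w|\leq C\eta\nu$, where $C$ depends only on $d$ and $\psi$. Choose $\eta$ so that $|w|\leq\nu/4$. The prescribed mean of $B$ then lies in $[-1,1]$.

By construction $e=\varsigma vB$, and
$$
\E[B\,|\,D]=\sum_{b=\pm1}\frac{1-sb}{2}\cdot\frac{\eta+bw(D)/\nu(D)}{1-sb}=\eta.
$$
This proves property 2.

For property 1, set $t=\langle y,v\rangle$. On the support of $\widetilde\nu$ we have $|t|\leq1$, so the Fourier transform of $w$ is $g(t)\widetilde\nu(y)$. Therefore
$$
\E[e^{\mathrm{i}\langle y,S\rangle}]=\widetilde\nu(y)\Big[\cos(\varsigma t)\{\cos t-\mathrm{i}s\sin t\}+\mathrm{i}\sin(\varsigma t)\{\eta\cos t+\mathrm{i}g(t)\sin t\}\Big].
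$$
By \eqref{eq:g} and the half-angle formulae,
$$
g(t)\sin(t)\sin(\varsigma t)=\cos(t)\{\cos(\varsigma t)-1\}+\mathrm{i}\eta\cos(t)\sin(\varsigma t)-\mathrm{i}s\sin(t)\{1+\cos(\varsigma t)\}.
$$
The square bracket therefore equals $\cos t+\mathrm{i}s\sin t$. This shows that $S$ has the law of $D^\circ+vJ^\circ$, where $D^\circ\sim\nu$ and $J^\circ$ is an independent sign of mean $s$. Step 4 samples from the conditional law of $(D^\circ,J^\circ)$ given $D^\circ+vJ^\circ=S$. Hence $(D',J)$ has the law of $(D^\circ,J^\circ)$.
\end{proof}

We now fix an interval $(m,2m]$ and one of the two runs. Let $m=t_0<t_1<\cdots$ be the endpoints of its loops. A subscript $i$ marks quantities from loop $i$, and $D_i$ is the value of $D$ after that loop. Sums over $i$ run over the loops that occur. Let $Y^*$ be the path from $Y_m$ formed by the records that are not adopted. We use two filtrations, both of which contain everything generated up to time $m$.
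\begin{itemize}
\item $\F_i$ also contains the guide up to time $t_i$, and all variables drawn for this run up to the end of loop $i$.
\item $\G_i\subseteq\F_i$ contains in addition only the adopted and discarded records of the first $i$ loops.
\end{itemize}
By the \emph{plain scheme} we mean the procedure that always adopts the trial.

\begin{lem}\label{lem:exact}
Assume (A1). Given everything up to time $m$, the sequence of discarded and adopted records has the same law as in the plain scheme. For each $i\geq1$, $D_i$ has law $\nu$ given $\G_i$. For $i\geq2$, the sign $I_i$ has mean $-s_i$ given $\F_{i-1}$ and the labelled records $(\omega_1,\omega_{-1})$ of loop $i$, and $J_i$ has mean $s_i$ given $\G_{i-1}$ and these records. In particular, the construction is a coupling of the two runs.
\end{lem}

\begin{proof}
We use induction on $i$. The first loop is that of the plain scheme and does not involve $D$.

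Let $i\geq2$ and $t=t_{i-1}<2m$, so that $X_t=Y_t$. The guide has not yet been read beyond time $t$. Given $\F_{i-1}$, the records $(\omega,\omega')$ of the guide and the trial therefore have law
$$
p(\omega)q(\omega')\,\Gamma(d\omega,d\omega').
$$
Here $\Gamma$ is built from the kernels $\check Q$ for the proposals and counting measure for the decisions, and is restricted to pairs that obey the stopping rule. The starting states agree, and both $\check Q$ and the stopping rule are symmetric. So $\Gamma$ is invariant under interchange of its arguments. Given $\F_{i-1}$ and $(\omega_1,\omega_{-1})$, the probability that $I_i=b$ is thus proportional to $p(\omega_b)q(\omega_{-b})$. It equals $(1-s_ib)/2$.

The law of $(\omega_1,\omega_{-1},I_i)$ given $\F_{i-1}$ depends only on $(t,\theta_t,X_t,\vartheta)$, which is $\G_{i-1}$-measurable. Given $\G_{i-1}$, this triple is therefore independent of $D_{i-1}$, which has law $\nu$ by induction. Apply property 1 of Lemma \ref{lem:coin} conditionally on $\G_{i-1}$ and $(\omega_1,\omega_{-1})$. Given $\G_{i-1}$, it shows that $(\omega_1,\omega_{-1},J_i)$ has the law of $(\omega_1,\omega_{-1},-I_i)$, and that $D_i\sim\nu$ is independent of it. So $(\omega_{-J_i},\omega_{J_i})$ has the conditional law of $(\omega,\omega')$, which completes the induction.

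In the plain scheme, the run has the level-$j$ transition law at every step. Thus, given the joint past at time $m$, each run has the correct law on $(m,2m]$. Induction on $m$ gives the last claim.
\end{proof}

\begin{lem}\label{lem:meet}
Assume (A1) \ref{a:drift}--\ref{a:H}. Let two chains $(X_k)$ and $(X_k')$ start from $(x,x')$, use $\check Q$ for their proposals, and take conditionally independent decisions. At each step, the index $(\theta,l)$ of each chain may be any function of the joint past. Let $\tau=\min\{k\geq1:X_k=X_k'\}$. Let $\Xi$ be $\tau$ times the maximum of $W$ over $x$, $x'$ and all proposals up to time $\tau$. Then there is a $\rho\in(0,1)$ such that, for all $k\geq0$ and $r\geq1$,
$$
\E[\{V(X_k)+V(X_k')\}\I_{\{\tau>k\}}]\leq C\rho^k\{V(x)+V(x')\},\qquad\E[\Xi^r]\leq C_r\{V(x)+V(x')\}.
$$
\end{lem}

\begin{proof}
Set $\overline V=V(x)+V(x')$, $c_1=\varepsilon/(4b_0)$ and $G(x,x')=1+c_1\overline V$. Then
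$$
\E[G(X_1,X_1')\I_{\{X_1\neq X_1'\}}]\leq
\begin{cases}
1-\varepsilon/2+c_1\lambda\overline V&\text{if }\overline V\leq R,\\
1+c_1(\lambda+2b_0/R)\overline V&\text{if }\overline V>R.
\end{cases}
$$
As $\lambda+2b_0/R<1$, both expressions are at most $\rho G(x,x')$ for some $\rho<1$. Iterating gives the first bound, and hence $\E[\tau^{2r}]\leq C_r\overline V$.

Let $W^*=\Xi/\tau$. Bound the maximum by a sum, and use $W^{2r}\leq C_rV$ and $Q(V)\leq CV$. This gives
$$
\E[(W^*)^{2r}]\leq C_r\sum_{k\geq0}\E[\{V(X_k)+V(X_k')\}\I_{\{\tau>k\}}]\leq C_r\overline V.
$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Define
$$
u_{\theta,l}=\sum_{k\geq1}\{K_{\theta,l}^k(H_l(\theta,\cdot))-h_l(\theta)\}.
$$
The next lemma shows that the series converges. For a level-$j$ run it follows that
\begin{equation}\label{eq:md}
\xi_k+u_{\theta_{k-1},j}(X_k)-u_{\theta_{k-1},j}(X_{k-1})\quad\text{is a martingale difference}
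\end{equation}
in any filtration in which the run has its usual transition law.

\begin{lem}\label{lem:pois}
Assume (A1). Then, for all indices,
$$
|u_{\theta,l}|_{V^{1/8}}\leq C,\qquad|u_{\theta,l}-u_{\theta',l'}|_{V^{1/8}}+|h_l(\theta)-h_{l'}(\theta')|\leq C\delta,\qquad|\theta_l^\star-\theta_{l'}^\star|\leq C|\Delta_l^\beta-\Delta_{l'}^\beta|.
$$
\end{lem}

\begin{proof}
Write $K,\pi,H,h$ for the objects at $(\theta,l)$, and use primes for those at $(\theta',l')$. The drift condition gives $\pi(V)\leq b_0/(1-\lambda)$. Apply Lemma \ref{lem:meet} to two copies of $K$, one started from $\pi$, and let them move together after they meet. By Jensen's inequality, for $r\in(0,1]$,
$$
|K^k(\varphi)-\pi(\varphi)|_{V^r}\leq C\rho^{rk}|\varphi|_{V^r}.
$$
So $\widehat\varphi=\sum_{k\geq0}\{K^k(\varphi)-\pi(\varphi)\}$ solves the Poisson equation and satisfies $|\widehat\varphi|_{V^r}\leq C_r|\varphi|_{V^r}$.

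By (A1) \ref{a:acc}, $|a_{\theta,l}-a_{\theta',l'}|(x,y)\leq\delta\{W(x)+W(y)\}$. Since $W\leq CV^{1/16}$ and $Q(V)\leq CV$, we obtain
$$
|(K'-K)(\varphi)|_{V^{1/8}}\leq C\delta|\varphi|_{V^{1/16}},\qquad|(\pi'-\pi)(\varphi)|=|\pi'((K'-K)(\widehat\varphi))|\leq C\delta|\varphi|_{V^{1/16}}.
$$
Together with (A1) \ref{a:H}, this gives $|h'-h|\leq C\delta$.

Let $\widehat H$ and $\widehat H'$ be the solutions for $(K,H)$ and $(K',H')$, and set $\varphi=\widehat H'-\widehat H$. Then
$$
\varphi-K'(\varphi)=H'-H-(h'-h)+(K'-K)(\widehat H),\qquad\pi'(\varphi)=(\pi-\pi')(\widehat H).
$$
The first expression is $\mathcal{O}(\delta)$ in $|\cdot|_{V^{1/8}}$ and has mean zero under $\pi'$. The second is $\mathcal{O}(\delta)$. As $\varphi-\pi'(\varphi)=\sum_{k\geq0}(K')^k(\varphi-K'(\varphi))$, we get $|\varphi|_{V^{1/8}}\leq C\delta$. The bounds on $u$ follow from $u=\widehat H-H+h$.

Finally, (A1) \ref{a:stab} gives $\mu|\theta_{l'}^\star-\theta_l^\star|\leq|h_l(\theta_{l'}^\star)-h_{l'}(\theta_{l'}^\star)|$, which proves the last claim.
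\end{proof}

\begin{lem}\label{lem:mom}
Assume (A1). Then $\E[V(X_{n,l})]\leq C$ and $\E[|\theta_{n,l}-\theta_l^\star|^4]\leq C(n+1)^{-2}$ for all $n,l\geq0$.
\end{lem}

\begin{proof}
The first bound follows by iterating the drift condition. For the second, drop $l$ from the notation and set
$$
z_n=\theta_n-\theta_l^\star,\qquad M_n=\E[|z_n|^4],\qquad P_n=4\gamma_{n+1}\E[|z_n|^2\langle z_n,u_{\theta_n}(X_n)\rangle].
$$
H\"older's inequality gives $|P_n|\leq C\gamma_{n+1}M_n^{3/4}$. Since $\Pi$ is non-expansive, (A1) \ref{a:stab} gives
$$
|z_n|^4\leq(1-4\mu\gamma_n)|z_{n-1}|^4+4\gamma_n|z_{n-1}|^2\langle z_{n-1},\xi_n\rangle+C(\gamma_n^2|z_{n-1}|^2+\gamma_n^4)W(X_n)^4.
$$
By \eqref{eq:md}, the middle term has expectation
$$
P_{n-1}-4\gamma_n\E[|z_{n-1}|^2\langle z_{n-1},u_{\theta_{n-1}}(X_n)\rangle].
$$
We have $|z_n-z_{n-1}|\leq\gamma_nW(X_n)$ and $\gamma_n-\gamma_{n+1}\leq C\gamma_n^2$, and $z_n$ is bounded. By Lemma \ref{lem:pois}, the subtracted term therefore differs from $P_n$ by at most $C\gamma_n^2\E[(|z_{n-1}|^2+\gamma_n^2)V(X_n)^{1/2}]$. The Cauchy--Schwarz inequality now gives
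$$
M_n+P_n\leq(1-4\mu\gamma_n)M_{n-1}+P_{n-1}+C\gamma_n^2M_{n-1}^{1/2}+C\gamma_n^4.
$$
Use $\gamma_n|P_{n-1}|\leq C\gamma_n^2M_{n-1}^{1/2}$ and $C\gamma_n^2M_{n-1}^{1/2}\leq\mu\gamma_nM_{n-1}+C'\gamma_n^3$ to obtain
$$
M_n+P_n\leq(1-3\mu\gamma_n)(M_{n-1}+P_{n-1})+Cn^{-3}.
$$
For large $n$ we have $0\leq1-3\mu\gamma_n\leq1-3/n$, and $(1-3/n)(n-1)^{-2}\leq n^{-2}-n^{-3}$. Induction gives $M_n+P_n\leq Cn^{-2}$. The claim follows because $|P_n|\leq M_n/2+C\gamma_{n+1}^4$.
\end{proof}

\begin{lem}\label{lem:track}
Assume (A1). For either run, every $m\in\{1,2,4,\dots\}$ and every $n\in(m,2m]$,
$$
\Big\|\sum_{k=m+1}^n\{\xi_k-f(Y_k)+h_l(\vartheta)\}\Big\|_2\leq C\big(\Delta_l^\beta m^{1/2}+m^\upsilon\big).
$$
\end{lem}

\begin{proof}
Set $\mathcal{B}=m\Delta_l^{2\beta}+1$ and $\delta_t=|\theta_t-\vartheta|+\Delta_l^\beta+m^{-1}$. Lemmata \ref{lem:exact}, \ref{lem:pois} and \ref{lem:mom} give $\|\delta_t\|_4^2\leq C\mathcal{B}/m$ for $m\leq t\leq2m$. By the Cauchy--Schwarz inequality,
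\begin{equation}\label{eq:B}
\sum_{t=m}^{2m}\E[\delta_t^2V(X_t)^{1/2}]\leq C\mathcal{B}.
\end{equation}

Let $\Xi_i$ be the length of loop $i$ times the maximum of $W$ over its starting states and the proposals in its two records. For $i\geq2$, Lemma \ref{lem:meet} and Jensen's inequality give $\E[\Xi_i^r\,|\,\F_{i-1}]\leq C_rV(X_{t_{i-1}})^{1/2}$. Also $\E[\Xi_1^r]\leq C_r$. At most one loop starts at any given time, so
\begin{equation}\label{eq:Xi}
\E\Big[\sum_{i\geq1}\Xi_i^r\Big]\leq C_rm,\qquad\E\Big[\sum_{i\geq2}\Xi_i^6\delta_{t_{i-1}}^2\Big]\leq C\mathcal{B}.
\end{equation}

Let $i\geq2$. Along either record of loop $i$ the parameter moves by at most $C\Xi_i/m$. The index of the run therefore stays within $C\Xi_i\delta_{t_{i-1}}$ of $(\vartheta,l)$. By (A1) \ref{a:acc}, $|\log(q/p)|\leq C\Xi_i^2\delta_{t_{i-1}}$ on both records. The number $s_i$ is the hyperbolic tangent of half the difference of these two logarithms. Hence
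\begin{equation}\label{eq:s}
|s_i|\leq C\Xi_i^2\delta_{t_{i-1}},\qquad\sigma|\overline v_i|\leq\Xi_i.
\end{equation}
Write $\sum_{(i)}$ for the sum over $t_{i-1}<k\leq t_i$, and define
$$
Z_i=2\sigma s_i\overline v_i+\sum\nolimits_{(i)}\{\xi_k-f(X_k)+h_l(\vartheta)\}.
$$
By \eqref{eq:s}, (A1) \ref{a:H} and Lemma \ref{lem:pois},
\begin{equation}\label{eq:Z}
|Z_i|\leq C\Xi_i^3\delta_{t_{i-1}}.
\end{equation}

Let $N$ be the index with $t_{N-1}<n\leq t_N$, and note that $\{N\geq i\}\in\G_{i-1}$. For $i\geq2$ we have $\sum_{(i)}\{f(X_k)-f(Y_k)\}=\sigma\overline v_i(J_i-I_i)$. With $e_i$ as in Lemma \ref{lem:coin}, the sum in the statement therefore equals $T_1+\dots+T_5$. Here $T_1$ is the contribution of the first loop minus that of the steps in $(n,t_N]$, and
\begin{align*}
T_2&=\sigma\sum_{i=2}^N(\overline v_i-v_i)(J_i-I_i-2s_i),&T_3&=\sigma(D_1-D_N),\\
T_4&=\sigma\sum_{i=2}^N(e_i-2s_iv_i),&T_5&=\sum_{i=2}^NZ_i.
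\end{align*}
We bound the five terms separately.

For $T_1$ and $T_2$, let $\Xi^*=\max_i\Xi_i$. Then $|T_1|\leq C\Xi^*$ and $|T_2|\leq4m\,\Xi^*\I_{\{\Xi^*>v_0\sigma\}}$. By \eqref{eq:Xi}, for every $r\geq2$,
$$
\|T_1\|_2\leq C_rm^{1/r},\qquad\|T_2\|_2\leq C_rm^{3/2}\sigma^{-r}.
$$
As $\sigma=m^\upsilon$, a large fixed $r$ makes both at most $C\sigma$.

For $T_3$, $N$ is a stopping time for $(\G_i)$, so $D_N\sim\nu$ by Lemma \ref{lem:exact}. Hence $\|T_3\|_2\leq C\sigma$.

For $T_4$, Lemma \ref{lem:exact} and property 2 of Lemma \ref{lem:coin} show that the summands are martingale differences for $(\F_i)$. This uses the fact that property 2 holds for every value of $D$. By the same property and \eqref{eq:s}, $\sigma|e_i-2s_iv_i|\leq C\Xi_i^3\delta_{t_{i-1}}$. Thus \eqref{eq:Xi} gives $\E[|T_4|^2]\leq C\mathcal{B}$.

For $T_5$ we use the filtration $(\G_i)$. The product $s_i\overline v_i$ does not depend on how the two records are labelled, so $Z_i$ is $\G_i$-measurable. Also $\sum_{(i)}\{f(X_k)-f(Y_k^*)\}=2\sigma\overline v_iJ_i$. By Lemma \ref{lem:exact},
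$$
\E[Z_i\,|\,\G_{i-1}]=\E\Big[\sum\nolimits_{(i)}\{\xi_k-f(Y_k^*)+h_l(\vartheta)\}\,\Big|\,\G_{i-1}\Big].
$$
Set
$$
U_k=u_{\theta_k,j}(X_k)-u_{\vartheta,l}(Y_k^*),\qquad\varrho_k=(u_{\theta_k,j}-u_{\theta_{k-1},j})(X_k).
$$
By Lemma \ref{lem:exact}, the run and $Y^*$ have the joint law of the plain scheme, in which each has its usual transition law given their joint past. Applying \eqref{eq:md} to the run, and its fixed-parameter version to $Y^*$, shows that
$$
\xi_k-f(Y_k^*)+h_l(\vartheta)+U_k-U_{k-1}-\varrho_k
$$
is a martingale difference in that joint filtration. The $t_i$ are bounded stopping times for it. By optional stopping, the variables
$$
\widetilde Z_i=Z_i+U_{t_i}-U_{t_{i-1}}-\sum\nolimits_{(i)}\varrho_k,\qquad i\geq2,
$$
are martingale differences for $(\G_i)$, and
$$
T_5=\sum_{i=2}^N\widetilde Z_i+U_{t_1}-U_{t_N}+\sum_{k=t_1+1}^{t_N}\varrho_k.
$$

Lemma \ref{lem:pois} gives $\|\varrho_k\|_2\leq C/m$, so $\|\sum_{k=m+1}^{2m}|\varrho_k|\|_2\leq C$. If $i\geq1$ and $t_i<2m$, then $X_{t_i}=Y^*_{t_i}$, and so $|U_{t_i}|\leq C\delta_{t_i}V(X_{t_i})^{1/8}$. The drift condition gives $\|U_{2m}\|_2\leq C$. By \eqref{eq:B}, it follows that $\E[\sum_{i\geq1}|U_{t_i}|^2]\leq C\mathcal{B}$. Combining these bounds with \eqref{eq:Xi} and \eqref{eq:Z} gives $\E[\sum_{i\geq2}|\widetilde Z_i|^2]\leq C\mathcal{B}$, and hence $\E[|T_5|^2]\leq C\mathcal{B}$.

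The five bounds add up to $C(\mathcal{B}^{1/2}+\sigma)$, which proves the lemma.
\end{proof}

\end{document}
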